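\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ur}{{\underline r}}

\title{Regularized Stochastic Gradient Descent for Operator Learning:\\ Minimax Rates with Dependent Inputs and Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of regularized stochastic gradient descent (SGD) in a vector-valued reproducing kernel Hilbert space. Yang and Shi analyzed it for independent samples, assuming either a kurtosis condition or bounded outputs. We remove all three requirements and obtain faster rates. Let $r$ and $s$ be the source and capacity exponents and let $\tau$ be a mixing time of the inputs. For $r\le1/2$, one pass over $T$ samples gives prediction error of order $T^{-(2r+1)/(2r+1+s)}+(\tau/T)^{2r+1}$. We prove that this is minimax optimal jointly in $T$ and $\tau$. Thus the mixing time may grow polynomially in $T$ without affecting the rate. The upper bounds extend to all $r>0$ and to the estimation error, and they are also optimal for every $r$ when $s=1$. We give high-probability bounds under finitely many noise moments, and we find the critical number of moments for the almost sure estimation rate of the online algorithm.
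\end{abstract}

\section{Introduction}

We wish to recover an operator $h^\dagger$ from a Polish space $\X$ to a separable Hilbert space $\Y$, given observations
\begin{equation}\label{model}
y_t=h^\dagger(x_t)+\epsilon_t,\qquad t=1,2,\dots
\end{equation}
The inputs may be dependent and nonstationary. Given the whole input sequence, the outputs are independent, and $y_t$ has a law $\rho(\cdot|x_t)$ with mean $h^\dagger(x_t)$. A probability measure $\rho_\X$ describes the long-run distribution of the inputs. Such data arise when the coefficients of a PDE are produced by a Markov chain sampler, or when a slowly varying environment is measured repeatedly.

Estimators lie in the reproducing kernel Hilbert space (RKHS) $(\cH,\|\cdot\|)$ of an operator-valued kernel $K$. We assess them by the \emph{estimation error} $\|h-h^\dagger\|^2$ and the \emph{prediction error} $\|h-h^\dagger\|_\rho^2=\int\|h(x)-h^\dagger(x)\|_\Y^2\,d\rho_\X(x)$.

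\begin{assumption}\label{a1}
$K(x,x')=\K(x,x')I$ for a continuous scalar kernel with $\K(x,x)\le1$.
\end{assumption}

Any bounded kernel can be rescaled to meet this bound. Regularized SGD is the recursion
\begin{equation}\label{sgd}
h_1=0,\qquad h_{t+1}=h_t-\eta_t\bigl(K(x_t,\cdot)(h_t(x_t)-y_t)+\lambda_th_t\bigr).
\end{equation}
It uses every sample once, in order of arrival, and returns $h_{T+1}$.

\medskip\noindent\textbf{The online setting.} When $T$ is unknown, we follow \cite{TY,YS} and take
\begin{equation}\label{online}
\eta_t=\bar\eta(t+t_0)^{-\theta},\qquad\lambda_t=\bar\lambda(t+t_0)^{-(1-\theta)},\qquad0<\theta<1.
\end{equation}
Here $\bar\eta\bar\lambda\ge2$, and $t_0$ is large enough that $\eta_1\le1/2$ and $\lambda_1\le1$.

\medskip\noindent\textbf{The finite-horizon setting.} When $T\ge4$ is known, we choose $1\le S\le T/2$ and take
\begin{equation}\label{finite}
\eta_t=\frac ST\Bigl(\frac{T+1-t}T\Bigr)^k,\qquad\lambda_t=\min\Bigl\{1,\frac1{t\eta_t}\Bigr\}\mathbf 1_{\{t\le T/4\}}.
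\end{equation}
The exponent $k>\max\{1,1/s-1\}$ is fixed, with $s$ as in Assumption~\ref{a3} below. The power decay is taken from Li et al.\ \cite{Li}.

\medskip
Yang and Shi \cite{YS} analyzed \eqref{sgd} for i.i.d.\ samples, with constant parameters in the finite-horizon setting. For source exponent $r$ and capacity exponent $s$, their rates in expectation are $T^{-(2r+1)/(2r+2)}$ for prediction, times $\log T$ if $s=1$, and $T^{-2r/(1+2r+s)}$ for estimation. Online, $r$ is capped at $1/2$ and at $1$, respectively. These bounds assume bounded kurtosis of the features. Their high-probability bounds assume bounded outputs and carry a factor $\log^4(2/\delta)$. For $2r+s\le1$, their high-probability estimation rate is $T^{-4r/(3+2r+s)}\log^2T$.

We improve these theorems in three ways. First, independence is unnecessary. The mixing time $\tau$ enters only through additive terms, which have the minimax order if $r\le1/2$ or $s=1$. Second, the rates are faster even for independent data. The finite-horizon prediction rate becomes $T^{-(2r+1)/(1+2r+s)}$, and the high-probability loss for small $r$ disappears in both settings. Third, a finite noise variance suffices in expectation, and finitely many moments suffice for the high-probability and almost sure results.

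For example, let $r=s=1/2$. The prediction rate in \cite{YS} is $T^{-2/3}$ for independent data. We obtain $T^{-4/5}$ for all $\tau\le T^{3/5}$, and we show that no estimator keeps this rate when $\tau/T^{3/5}\to\infty$.

Section~\ref{results} states the results and Section~\ref{discussion} relates them to earlier work. Section~\ref{decomposition} decomposes the error and Section~\ref{estimates} estimates its parts. Sections~\ref{expected} and~\ref{prob} complete the proofs of the upper bounds. The lower bound is proved in the appendix.

\section{Main Results}\label{results}

Let $\cH_\K$ be the RKHS of $\K$, and put
\[
\phi(x)=\K(x,\cdot),\qquad C_t=\phi(x_t)\otimes\phi(x_t),\qquad C=\int\phi(x)\otimes\phi(x)\,d\rho_\X(x).
\]
The relation $h(x)=H\phi(x)$ identifies $\cH$ isometrically with the Hilbert--Schmidt operators from $\cH_\K$ to $\Y$ \cite[Proposition 2.1]{YS}. Let $A_t$ and $L$ be the operators on $\cH$ given by $H\mapsto HC_t$ and $H\mapsto HC$. Then $A_th=K(x_t,\cdot)h(x_t)$, both operators lie between $0$ and $I$, and $\|h\|_\rho=\|L^{1/2}h\|$. The two errors are therefore $\|L^\alpha(h-h^\dagger)\|^2$ with $\alpha\in\{0,1/2\}$.

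We write $\ur=\min\{r,1/2\}$ and $\bar r=\min\{r,1\}$. Constants denoted by $c$, or hidden in $\lesssim$ and $\asymp$, depend only on $r,s,p,R,Q,\sigma$ below and on $\bar\eta,\bar\lambda,\theta,t_0,k$. In particular, they do not depend on $T,S,\tau,\delta$ or $\dim\Y$.

\subsection{Assumptions}

\begin{assumption}[Source condition]\label{a2}
$h^\dagger=L^rg$ with $r>0$ and $\|g\|\le R$.
\end{assumption}

\begin{assumption}[Capacity condition]\label{a3}
$\Tr(C^s)\le Q$ with $0<s\le1$.
\end{assumption}

\begin{assumption}[Noise moments]\label{a4}
For some $p\in[2,\infty]$ and all $t$, $\E[\|\epsilon_t\|_\Y^p\,|\,x_t]\le\sigma^p$ almost surely. For $p=\infty$ this means $\|\epsilon_t\|_\Y\le\sigma$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are those of \cite{YS}. Their hypotheses imply Assumption~\ref{a4} with $p=2$ for the bounds in expectation, and with $p=\infty$ for the bounds in probability.

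Let $\F_j$ be generated by the first $j$ samples, with $\F_0$ trivial. Using the trace norm, define
\begin{equation}\label{mix}
\varphi(m)=\sup_{j\ge0,\ t\ge j+m}\operatorname{ess\,sup}\bigl\|\E[C_t|\F_j]-C\bigr\|_{\rm tr},\qquad
\tau_T=\min\{m\ge1:\varphi(m)\le m/T\}.
\end{equation}
Throughout, $\tau$ is any integer with $\tau\ge\tau_T$. Since $\varphi$ is nonincreasing, $\varphi(\tau)\le\tau/T$.

For i.i.d.\ inputs with law $\rho_\X$, $\tau_T=1$. For a Markov chain with invariant law $\rho_\X$, total variation mixing time $t_{\rm mix}$ and any initial law, $\tau_T\le t_{\rm mix}\lceil\log_2(2T)\rceil$. Mixing in total variation is not required. Indeed,
\[
\|\phi(x)\otimes\phi(x)-\phi(x')\otimes\phi(x')\|_{\rm tr}\le2\|\phi(x)-\phi(x')\|,
\]
so uniform convergence in Wasserstein distance controls $\varphi$ when $\phi$ is Lipschitz. If $\varphi(m)=O(m^{-b})$, then $\tau_T=O(T^{1/(1+b)})$.

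\subsection{Error Bounds in Expectation}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1}--\ref{a4} hold with $p=2$, use \eqref{online}, and let $\tau\le T^\theta$. Then
\begin{align*}
\E\|h_{T+1}-h^\dagger\|_\rho^2&\lesssim\lambda_T^{2\ur+1}+\eta_T+\tau\eta_T\lambda_T^{2\ur},\\
\E\|h_{T+1}-h^\dagger\|^2&\lesssim\lambda_T^{2\bar r}+\eta_T\lambda_T^{-s}+\tau\eta_T\lambda_T^{2\ur}.
\end{align*}
In particular:
\begin{enumerate}
\item[(1)] If $\theta=\frac{2\ur+1}{2\ur+2}$ and $\tau\le T^{\ur/(1+\ur)}$, the expected prediction error is $\lesssim T^{-\theta}$.
\item[(2)] If $\theta=\frac{2\bar r+s}{1+2\bar r+s}$ and $\tau\le T^{(2\ur+s)/(1+2\bar r+s)}$, the expected estimation error is $\lesssim T^{-2\bar r/(1+2\bar r+s)}$.
\end{enumerate}
\end{theorem}

These are the online exponents of \cite{YS}, and the schedule does not use $\tau$. For the finite-horizon setting, define
\[
\mathcal R_\alpha(T,\tau)=T^{-\frac{2r+2\alpha}{1+2r+s}}+\Bigl(\frac\tau T\Bigr)^{2\ur+2\alpha}+\frac{\tau^{s/(1+s)}}T\,\mathbf 1_{\{\alpha=1/2,\ r>1/2\}}.
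\]
Put $S^\circ=T^{1/(1+2r+s)}$ if $r\le1/2$, and $S^\circ=\max\{T^{1/(1+2r+s)},\tau^{1/(1+s)}\}$ if $r>1/2$.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1}--\ref{a4} hold with $p=2$, and use \eqref{finite} with $1\le S\le T/(2\tau)$. For $\alpha\in\{0,1/2\}$,
\begin{equation}\label{finexp}
\E\|L^\alpha(h_{T+1}-h^\dagger)\|^2\lesssim S^{-2\alpha}\Bigl(S^{-2r}+\frac{S^{1+s}}T+\frac{\tau S^{1-2\ur}}T\Bigr).
\end{equation}
For $S=\min\{S^\circ,T/(2\tau)\}$, the right side is $\lesssim\mathcal R_\alpha(T,\tau)$ for both values of $\alpha$.
\end{theorem}

The first term of $\mathcal R_\alpha$ is the minimax rate for independent data \cite{CDV,BM}. It dominates whenever
\begin{equation}\label{threshold}
\tau\le T^{(2\ur+s)/(1+2r+s)}.
\end{equation}
For $r\le1/2$ and large $T$, this covers $\varphi(m)=O(m^{-b})$ with any $b>1/(2r+s)$. When $2r+s>1$, the coefficients need not even be summable. By comparison, discarding all but one sample in $\tau$ leads to the rate $(\tau/T)^{(2r+2\alpha)/(1+2r+s)}$.

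\begin{theorem}\label{lower}
There are a countable space $\X$ and a kernel satisfying Assumption~\ref{a1} with the following property. Let $\Y\ne\{0\}$, $r,R,\sigma>0$, $0<s\le1$, $Q\ge2$, $1\le\tau\le T/2$ and $\alpha\in\{0,1/2\}$. Let $\mathcal P$ be the class of models \eqref{model} that satisfy Assumptions~\ref{a2}--\ref{a4} with $p=\infty$ and have $\varphi(\tau)=0$. Every $\cH$-valued estimator $\hat h$ based on $T$ samples obeys
\[
\sup_{\mathcal P}\E\|L^\alpha(\hat h-h^\dagger)\|^2\gtrsim T^{-\frac{2r+2\alpha}{1+2r+s}}+\Bigl(\frac\tau T\Bigr)^{2r+2\alpha}.
\]
If $r\le1/2$ or $s=1$, the supremum is $\gtrsim\mathcal R_\alpha(T,\tau)$.
\end{theorem}

In these two cases, the last iterate is therefore minimax optimal for all $T$ and $\tau$, without logarithmic factors, and the threshold \eqref{threshold} is sharp.

\subsection{High-probability Error Bounds}

For $0<\delta\le1$, put $\ell=\log(e/\delta)$ and
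\[
J(\eta,D)=\begin{cases}\eta^2\bigl(D/(\eta\delta)\bigr)^{2/p},&p<\infty,\\ \eta^2\ell^2,&p=\infty.\end{cases}
\]
For $p<\infty$ we have $J(\eta,D)=\eta D\,(\eta/D)^{1-2/p}\delta^{-2/p}$, where $\eta D$ will be the variance term. Hence, for $p>2$, the polynomial dependence on $1/\delta$ affects only a term of lower order.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{a1}--\ref{a4} hold, use \eqref{online}, and let $\tau\le T^\theta$. Put $\Gamma=\tau\ell\eta_T\lambda_T^{2\ur}$ if $\tau\ell\le T^\theta$, and $\Gamma=1$ otherwise. Each of the following holds with probability at least $1-\delta$:
\begin{align}
\|h_{T+1}-h^\dagger\|_\rho^2&\lesssim\lambda_T^{2\ur+1}+\eta_T\ell+\Gamma+J(\eta_T,1),\label{hp1}\\
\|h_{T+1}-h^\dagger\|^2&\lesssim\lambda_T^{2\bar r}+\eta_T(\lambda_T^{-s}+\ell)+\Gamma+J(\eta_T,\lambda_T^{-s}).\label{hp2}
\end{align}
\end{theorem}

For i.i.d.\ data with bounded outputs, $\Gamma\lesssim\eta_T\ell$. With $\theta$ as in Theorem~\ref{thm1}(2), the estimation error is then $\lesssim T^{-2\bar r/(1+2\bar r+s)}+T^{-\theta}\ell+T^{-2\theta}\ell^2$, for all $r$ and $\delta$.

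\begin{corollary}\label{as}
Let Assumptions~\ref{a1}--\ref{a4} hold and use \eqref{online}.
\begin{enumerate}
\item[(1)] Take $\theta$ as in Theorem~\ref{thm1}(1). If $\tau_T=O(T^{\ur/(1+\ur)})$ and $p>p_*:=2/\theta$, then almost surely $\|h_{T+1}-h^\dagger\|_\rho^2=O(T^{-\theta}\log T)$.
\item[(2)] Take $\theta$ as in Theorem~\ref{thm1}(2). If $\tau_T\log T=o(T^{(2\ur+s)/(1+2\bar r+s)})$ and $p>p_*:=\frac{1+2\bar r+s}{\bar r+s}$, then almost surely $\|h_{T+1}-h^\dagger\|^2=O(T^{-2\bar r/(1+2\bar r+s)})$.
\end{enumerate}
The exponent $p_*$ in (2) is sharp for this algorithm. If $\K(x,x)\equiv1$ and the $\epsilon_t$ are i.i.d.\ with $\E\|\epsilon_1\|_\Y^{p_*}=\infty$, the conclusion of (2) fails almost surely.
\end{corollary}

\begin{theorem}\label{thm4}
Let Assumptions~\ref{a1}--\ref{a4} hold, use \eqref{finite}, and let $\tau S\ell\le T$. For each $\alpha\in\{0,1/2\}$, with probability at least $1-\delta$,
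\begin{equation}\label{hp3}
\|L^\alpha(h_{T+1}-h^\dagger)\|^2\lesssim S^{-2\alpha}\Bigl(S^{-2r}+\frac{S^{1+s}}T+\frac\ell T\bigl(S^{1+\frac{2\alpha}{k+1}}+\tau S^{1-2\ur}\bigr)+J\bigl(\tfrac ST,S^s\bigr)\Bigr).
\end{equation}
\end{theorem}

Since $1/(k+1)<s$, this gives the rates of Theorem~\ref{thm2} at any fixed confidence level.

\section{Discussion}\label{discussion}

\noindent\textbf{Relation to learning from dependent data.}
Online kernel regression with Markov or mixing samples was studied by Smale and Zhou \cite{SZ} and by Roy and Saminger-Platz \cite{RS}, among others. To our knowledge, that literature gives neither capacity-dependent minimax rates for the last iterate nor the optimal dependence on the mixing time.

Batch kernel methods under mixing are treated in \cite{BZ,SL}. A leading term free of the mixing time was obtained for empirical risk minimization by Ziemann and Tu \cite{ZT} and Ziemann et al.\ \cite{ZTPM}. Kachaiev et al.\ \cite{KBVR} obtain such a term for regularized kernel least squares, and they also measure mixing through the kernel.

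The closest results for SGD are finite-dimensional \cite{BJ,SZZ}. Bresler et al.\ \cite{BJ} show that, with independent noise, a parallel variant of SGD has variance free of the mixing time. They also show that tail-averaged SGD with step $\eta$ can lose a factor $\eta\tau$. Our theorems show that the plain recursion suffices when $\eta\tau\lesssim1$, in infinite dimension and without a smallest eigenvalue.

\medskip\noindent\textbf{Relation to the independent case.}
Li et al.\ \cite{Li} obtained the minimax prediction rate for the last iterate with power decay. Their result is in expectation, for i.i.d.\ data, scalar outputs and hypercontractive features. Kahal\'e \cite{Kah} studies SGD with initial regularization. A second paper of Yang and Shi \cite{YS2} treats unregularized SGD in expectation, with general operator-valued kernels and no kurtosis condition. Bounds with separate Gaussian and polynomial tails are known for kernel ridge regression \cite{MMMG} and for finite-dimensional SGD \cite{ZLW}.

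\medskip\noindent\textbf{Method.}
We control the noise by a deterministic inequality that holds for every input sequence. It is the loss bound of Cesa-Bianchi, Long and Warmuth \cite{CLW}, adapted to the time-reversed recursion. To handle the inputs we compare with a lagged iterate, as in \cite{DAJJ}, and absorb the cost of the lag into the decrease of the squared norm. We then show that the final decay of the steps converts estimation bounds into prediction bounds. This last step uses dyadic phases counted from the end of the run, as in \cite{JNN}. Rarely visited states, which drive our first lower-bound construction, also appear in \cite{BJ}.

\medskip\noindent\textbf{An application.}
The parametric elliptic PDE of \cite[Section 4.2]{YS} satisfies our assumptions, after rescaling the kernel, with $r=1$, $p=\infty$ and any $s\in(0,1]$. Theorem~\ref{thm2} gives the prediction rate $T^{-3/(3+s)}$, even if the parameters come from a uniformly ergodic Markov chain. This exponent can be made arbitrarily close to $1$. The prediction exponents available from \cite{YS} for this model are below $4/5$.

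\medskip\noindent\textbf{Limitations.}
For $r>1/2$ and $s<1$, we prove optimality only in the range \eqref{threshold}. The online rates saturate as in \cite{YS}, and we do not claim that the restriction on $\tau$ in Theorem~\ref{thm1}(1) is sharp. Model \eqref{model} excludes noise that drives later inputs, as in an autoregression.

\section{Error Decomposition}\label{decomposition}

Both schedules satisfy $\eta_t\le1/2$ and $\lambda_t\le1$. Put $G_t=I-\eta_t(A_t+\lambda_tI)$ and $\Pi_a^b=G_b\cdots G_a$, with empty products equal to $I$. Then
\begin{equation}\label{contract}
0\preceq G_t\preceq(1-\eta_t\lambda_t)I,\qquad\|\Pi_a^b\|\le\prod_{t=a}^b(1-\eta_t\lambda_t).
\end{equation}
The error $e_t=h_t-h^\dagger$ and its deterministic counterpart $\bar e_t$ start at $-h^\dagger$ and obey
\begin{equation}\label{rec}
\begin{aligned}
e_{t+1}&=G_te_t-\eta_t\lambda_th^\dagger+\eta_tK(x_t,\cdot)\epsilon_t,\\
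\bar e_{t+1}&=\bigl(I-\eta_t(L+\lambda_tI)\bigr)\bar e_t-\eta_t\lambda_th^\dagger.
\end{aligned}
\end{equation}
For an integer interval $\I=[a,b]$ and a sequence $f=(f_t)$ in $\cH$, set
\[
d_\I(f)=\sum_{t\in\I}\eta_t\Pi_{t+1}^b(L-A_t)f_t,\qquad n_\I=\sum_{t\in\I}\eta_t\Pi_{t+1}^bK(x_t,\cdot)\epsilon_t.
\]
Subtracting the recursions in \eqref{rec} and iterating gives
\begin{equation}\label{dec}
e_{b+1}=\bar e_{b+1}+d_{[1,b]}(\bar e)+n_{[1,b]}.
\end{equation}
We call these terms the approximation, design and noise errors. If intervals $\I_j$ with right endpoints $b_j$ partition $\I$, then
\begin{equation}\label{split}
d_\I(f)=\sum_j\Pi_{b_j+1}^bd_{\I_j}(f),\qquad n_\I=\sum_j\Pi_{b_j+1}^bn_{\I_j}.
\end{equation}
Without noise, both recursions in \eqref{rec} satisfy $\|v_{t+1}\|\le(1-\eta_t\lambda_t)\|v_t\|+\eta_t\lambda_tR$, so they stay in the ball of radius $R$. Therefore
\begin{equation}\label{crude}
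\|d_{[1,b]}(\bar e)\|\le2R.
\end{equation}

One functional will give both the expectation and the tail bounds. Write $\|Z\|_q=(\E\|Z\|^q)^{1/q}$, and write $\|Z\|_{q,a}$ for the same norm conditional on $\F_{a-1}$. For $p<\infty$, let $q_\delta=p\ell$ and define, for a random variable $X\ge0$,
\[
[X]_\delta=\inf\bigl\{\|X'\|_{q_\delta}+\delta^{-1/p}\|X''\|_p:\ X\le X'+X'',\ X',X''\ge0\bigr\}.
\]
For $p=\infty$, let $q_\delta=2\ell$ and $[X]_\delta=\|X\|_{q_\delta}$. For a random vector, $[Z]_\delta$ means $[\|Z\|]_\delta$. This functional is monotone, homogeneous and subadditive, and $\|X\|_2\le[X]_\delta\le\|X\|_{q_\delta}$.

\begin{lemma}\label{functional}
Let $q=q_\delta$.
\begin{enumerate}
\item[(1)] $\mathbb P(X>3[X]_\delta)\le\delta$.
\item[(2)] If $X$ is $\F_{a-1}$-measurable, $Y\ge0$ and $\|Y\|_{q,a}\le BX$ for a constant $B$, then $[Y]_\delta\le B[X]_\delta$.
\end{enumerate}
\end{lemma}

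\begin{proof}
Take $X''=0$ if $p=\infty$. Markov's inequality gives $\mathbb P(X'>e\|X'\|_q)\le e^{-q}\le\delta/2$ and $\mathbb P(X''>2\delta^{-1/p}\|X''\|_p)\le\delta/2$. A nearly optimal pair $X',X''$ proves (1).

For (2), replace $X',X''$ by their conditional expectations given $\F_{a-1}$. This does not increase their norms. The ratio $W=Y/X$, with $0/0=0$, has $\|W\|_{q,a}\le B$, and $Y\le WX'+WX''$. Since $p\le q$ for finite $p$, the claim follows.
\end{proof}

\section{Intermediate Estimates for Error Analysis}\label{estimates}

We use two published inequalities. Both hold for all $q\ge2$ with absolute constants. For independent centered elements $Z_t$ of a separable Hilbert space \cite[Proposition 3.1]{GLZ},
\begin{equation}\label{glz}
\Bigl\|\sum Z_t\Bigr\|_q\lesssim\Bigl(\sum\E\|Z_t\|^2\Bigr)^{1/2}+\sqrt q\sup_{\|f\|\le1}\Bigl(\sum\E\langle Z_t,f\rangle^2\Bigr)^{1/2}+q\bigl\|\max_t\|Z_t\|\bigr\|_q.
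\end{equation}
For real martingale differences $Z_t$ whose conditional variances sum to $\mathcal V$ \cite[Theorem 4.1]{Pin},
\begin{equation}\label{pin}
\Bigl\|\max_n\Bigl|\sum_{t\le n}Z_t\Bigr|\Bigr\|_q\lesssim\sqrt q\,\|\mathcal V^{1/2}\|_q+q\bigl\|\max_t|Z_t|\bigr\|_q.
\end{equation}

In the statements about an interval, $\I=[a,b]\subset[1,T]$ and $\eta$ is any upper bound for $\eta_t$ on $\I$.

\begin{lemma}\label{delay}
Let $Z_t\in[0,B]$ be $\F_t$-measurable for $t\in\I$. Suppose $\E[Z_t|\F_{t-\tau}]\le\zeta_t$ for $t\ge a+\tau$, where $B$ and $\zeta_t\ge0$ are $\F_{a-1}$-measurable. Then, for $q\ge1$,
\[
\Bigl\|\sum_{t\in\I}Z_t\Bigr\|_{q,a}\le2\sum_{t\in\I}\zeta_t+2q\tau B.
\]
\end{lemma}

\begin{proof}
The first $\tau$ terms contribute at most $\tau B$. Split the other indices into residue classes modulo $\tau$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning within a class gives $\E[\exp(\sum(Z_t-2\zeta_t)/B)\,|\,\F_{a-1}]\le1$. Thus the positive part of $\sum(Z_t-2\zeta_t)$ exceeds $uB$ with conditional probability at most $e^{-u}$, and its conditional $L^q$ norm is at most $qB$. Sum over the $\tau$ classes.
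\end{proof}

\subsection{Bounding Approximation Error}

\begin{lemma}\label{approx}
For $1\le j\le t$, put $\Sigma=1+\sum_{i=j}^{t-1}\eta_i$ and $\Lambda=\max_{j\le i<t}\lambda_i$, with $\Lambda=0$ if $j=t$. Then
\[
\|L^\alpha\bar e_t\|\lesssim\Sigma^{-(r+\alpha)}+\Lambda^{\min\{r+\alpha,1\}}.
\]
\end{lemma}

\begin{proof}
We have $\bar e_t=-\beta_t(L)h^\dagger$, where $\beta_1=1$ and $\beta_{i+1}(\mu)=(1-\eta_i\mu-\eta_i\lambda_i)\beta_i(\mu)+\eta_i\lambda_i$. For $0<\mu\le1$, all $\beta_i(\mu)$ lie in $[0,1]$. For $j\le i<t$,
\[
\beta_{i+1}(\mu)-\Lambda/\mu\le(1-\eta_i\mu)\bigl(\beta_i(\mu)-\Lambda/\mu\bigr).
\]
Hence $\beta_t(\mu)\le e^{1-\mu\Sigma}+\min\{1,\Lambda/\mu\}$. Multiply by $\mu^{r+\alpha}$, take the supremum over $\mu$, and use Assumption~\ref{a2}.
\end{proof}

\subsection{Bounding Design Error}

\begin{proposition}\label{design}
Let $f_t$, $t\in\I$, be $\F_{a-1}$-measurable. Put $F=\max_\I\|f_t\|$ and $U=\sum_\I\eta_t\|f_t\|_\rho^2$. For $q\ge2$ and $\gamma=q\tau\eta$,
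\[
\|d_\I(f)\|_{q,a}\lesssim\sqrt{1+\tau\eta}\,\bigl(\sqrt{\gamma U}+\gamma F\bigr).
\]
\end{proposition}

\begin{proof}
We work conditionally on $\F_{a-1}$ and write $V=\sqrt{\gamma U}+\gamma F$. Put $\xi_t=\eta_t(L-A_t)f_t$ and $P_t=I-G_t$, so that $0\preceq P_t\preceq2\eta I$. Define $d_t=0$ for $t\le a$ and $d_{t+1}=G_td_t+\xi_t$ for $t\in\I$. Then $d_{b+1}=d_\I(f)$.

\emph{A pathwise inequality.} Since $G_t^2\preceq G_t$,
\begin{equation}\label{energy}
\|d_{t+1}\|^2=\|G_td_t\|^2+2\langle d_{t+1},\xi_t\rangle-\|\xi_t\|^2\le\|d_t\|^2-\langle d_t,P_td_t\rangle+2\langle d_{t+1},\xi_t\rangle.
\end{equation}
The difference $d_{t+1}-d_{t-\tau+1}$ is the sum of $\xi_j-P_jd_j$ over $j\in\I$ with $t-\tau<j\le t$. For each such $j$,
\[
2\langle\xi_j-P_jd_j,\xi_t\rangle\le\|\xi_j\|^2+\|\xi_t\|^2+\tau^{-1}\langle d_j,P_jd_j\rangle+2\tau\eta\|\xi_t\|^2.
\]
Insert this in \eqref{energy} and sum over $a\le t\le n$. Each $j$ occurs at most $\tau$ times, so the negative terms in \eqref{energy} absorb the terms $\tau^{-1}\langle d_j,P_jd_j\rangle$. With $\Xi=\sum_\I\|\xi_t\|^2$, we get
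\begin{equation}\label{energy2}
\|d_{n+1}\|^2\le2\tau(1+\tau\eta)\Xi+2\sum_{t=a+\tau}^n\langle d_{t-\tau+1},\xi_t\rangle,\qquad n\in\I.
\end{equation}

\emph{Moments.} We have $\|\xi_t\|\le\eta F$ and $\|\xi_t\|^2\le2\eta_t^2\langle f_t,(L+A_t)f_t\rangle$. For $t\ge a+\tau$, \eqref{mix} gives
\[
\bigl\|\E[\xi_t|\F_{t-\tau}]\bigr\|\le\frac{\tau\eta F}T,\qquad
\E\bigl[\|\xi_t\|^2\,|\,\F_{t-\tau}\bigr]\le\zeta_t:=4\eta_t^2\Bigl(\|f_t\|_\rho^2+\frac\tau TF^2\Bigr).
\]
Thus $q\tau\sum_\I\zeta_t\le4V^2$, and Lemma~\ref{delay} yields $\tau\|\Xi\|_{q/2}\lesssim V^2$.

Let $d_*=\max_{t\le b+1}\|d_t\|$ and $X=\|d_*\|_q$, which is finite. The vector $d_{t-\tau+1}$ is $\F_{t-\tau}$-measurable. Hence the conditional means of the summands in \eqref{energy2}, given $\F_{t-\tau}$, total at most $\tau\eta Fd_*\le Vd_*$ in absolute value.

After centering, the summands in each residue class modulo $\tau$ are martingale differences. They are bounded by $2\eta Fd_*$. Their conditional variances sum to at most $d_*^2\sum\zeta_t$, the sum running over that class. By \eqref{pin} and the Cauchy--Schwarz inequality, the maxima of these $\tau$ martingales have total $L^q$ norm
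\[
\lesssim X\Bigl(\bigl(q\tau\textstyle\sum_\I\zeta_t\bigr)^{1/2}+q\tau\eta F\Bigr)\lesssim XV.
\]
Take the maximum over $n$ in \eqref{energy2} and then the $L^{q/2}$ norm. This gives $X^2\lesssim(1+\tau\eta)V^2+XV$, which implies the claim.
\end{proof}

\subsection{Bounding Noise Error}

On $\cH_\K$, put $g_t=I-\eta_t(C_t+\lambda_tI)$ and $w_t=\eta_tg_b\cdots g_{t+1}\phi(x_t)$. These weights depend only on the inputs, and $\|w_t\|\le\eta$. As a Hilbert--Schmidt operator,
\[
L^\alpha n_\I=\sum_{t\in\I}\epsilon_t\otimes C^\alpha w_t.
\]

\begin{lemma}\label{path}
For every input sequence and all $u,v\in\cH_\K$,
\[
\sum_{t\in\I}\langle w_t,v\rangle^2\le8\eta\Bigl(\|v-u\|^2+\sum_{t\in\I}\eta_tu(x_t)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $c_t=1-\eta_t\lambda_t$, so that $\eta_t\le1/2\le c_t\le1$. Starting from $v_b=v$ and $u_b=u$, define $v_{t-1}=g_tv_t$ and $u_{t-1}=c_tu_t$. Then $\langle w_t,v\rangle=\eta_tv_t(x_t)$ and
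\[
v_{t-1}-u_{t-1}=c_t(v_t-u_t)-\eta_tv_t(x_t)\phi(x_t).
\]
Expanding the square and using $|u_t(x_t)|\le|u(x_t)|$,
\begin{align*}
\|v_{t-1}-u_{t-1}\|^2&\le\|v_t-u_t\|^2-c_t\eta_t\bigl(v_t(x_t)^2-2v_t(x_t)u_t(x_t)\bigr)\\
&\le\|v_t-u_t\|^2-\tfrac14\eta_tv_t(x_t)^2+2\eta_tu(x_t)^2.
\end{align*}
Sum over $t\in\I$ and use $\eta_t^2\le\eta\eta_t$.
\end{proof}

\begin{proposition}\label{noise}
Let $\Sigma\ge\max\{1,\sum_\I\eta_t\}$. Put $D=\Sigma^s$ if $\alpha=0$, and $D=1$ if $\alpha=1/2$. Then
\[
[L^\alpha n_\I]_\delta^2\lesssim(1+\tau\eta)\Phi(\eta,D),\qquad\Phi(\eta,D):=\eta(D+\ell)+J(\eta,D).
\]
Suppose the $\epsilon_t$ are replaced by any variables that, given the inputs, are independent and centered, have variance at most $\sigma^2$, and have norm at most $2M$. Then, for all $q\ge2$,
\begin{equation}\label{bounded}
\|L^\alpha n_\I\|_q^2\lesssim(1+\tau\eta)\eta(D+q)+(q\eta M)^2.
\end{equation}
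\end{proposition}

\begin{proof}
\emph{The weights.} Put $\Delta=\sum_\I\|C^\alpha w_t\|^2$. We claim that
\begin{equation}\label{Delta}
\|\Delta\|_q\lesssim\eta(D+q\tau\eta),\qquad q\ge1.
\end{equation}
Lemma~\ref{path} with $u=0$ gives $\sum_\I w_t\otimes w_t\preceq8\eta I$. For $\alpha=1/2$, it follows that $\Delta\le8\eta\Tr C\le8\eta$.

For $\alpha=0$, let $B=(I+\Sigma C)^{-1}$. Apply Lemma~\ref{path} with $u=Bv$ and sum over $v$ in an orthonormal basis:
\[
\Delta\le8\eta\Bigl(\|I-B\|_{\rm HS}^2+\sum_{t\in\I}\eta_t\|B\phi(x_t)\|^2\Bigr).
\]
Since $x/(1+x)\le x^s$, we have $\|I-B\|_{\rm HS}^2\le\Sigma\Tr(BC)\le Q\Sigma^s$. By \eqref{mix},
\[
\E\bigl[\|B\phi(x_t)\|^2\,|\,\F_{t-\tau}\bigr]\le\Tr(B^2C)+\tau/T\le Q\Sigma^{s-1}+\tau/T.
\]
The summands $\eta_t\|B\phi(x_t)\|^2$ are at most $\eta$, so Lemma~\ref{delay} proves \eqref{Delta}.

\emph{Bounded noise.} Condition on all inputs and apply \eqref{glz} to $Z_t=\epsilon_t\otimes C^\alpha w_t$. The first term is at most $\sigma\Delta^{1/2}$ and the third is at most $2q\eta M$. For $\|H\|_{\rm HS}\le1$, the sum in the second term is at most $\sigma^2\sum_\I\|HC^\alpha w_t\|^2\le8\sigma^2\eta$. Integrating over the inputs with \eqref{Delta} gives \eqref{bounded}. This also settles the case $p=\infty$.

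\emph{Finite $p$.} Let $M=(D/\eta)^{1/p}$. Write $\epsilon_t=\epsilon_t'+\epsilon_t''$, where $\epsilon_t'$ is $\epsilon_t\mathbf 1_{\{\|\epsilon_t\|\le M\}}$ centered conditionally on $x_t$. Split $n_\I=n'+n''$ accordingly. Since $q_\delta\lesssim\delta^{-1/p}$, \eqref{bounded} gives
\[
\|L^\alpha n'\|_{q_\delta}^2\lesssim(1+\tau\eta)\Phi(\eta,D).
\]
The variable $\epsilon_t''$ has conditional variance at most $\sigma^pM^{2-p}$ and conditional $p$th moment at most $(2\sigma)^p$. Apply \eqref{glz} conditionally with exponent $p$. Bound its second term by a multiple of the first, and its maximum by a sum of $p$th powers. Since $\sum_\I\|C^\alpha w_t\|^p\le\eta^{p-2}\Delta$, \eqref{Delta} gives
\[
\|L^\alpha n''\|_p^2\lesssim M^{2-p}\|\Delta\|_{p/2}+(\eta^{p-2}\E\Delta)^{2/p}\lesssim(1+\tau\eta)\eta^2M^2.
\]
Finally, $\delta^{-2/p}\eta^2M^2=J(\eta,D)$.
\end{proof}

\subsection{Key Bounds for the Online Setting}

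\begin{proposition}\label{keyonline}
Under the conditions of Theorem~\ref{thm3}, $[L^{1/2}e_{T+1}]_\delta^2$ and $[e_{T+1}]_\delta^2$ are bounded by constant multiples of the right sides of \eqref{hp1} and \eqref{hp2}, respectively.
\end{proposition}

\begin{proof}
Lemma~\ref{approx} with $j=\lceil t/2\rceil$ gives
\begin{equation}\label{onbias}
\|\bar e_t\|\lesssim\lambda_t^{\bar r}\le\lambda_t^{\ur},\qquad\|\bar e_t\|_\rho\lesssim\lambda_t^{\ur+1/2}.
\end{equation}
Partition $[1,T]$ into $\I_j=\{t:2^{-j-1}T<t\le2^{-j}T\}$, $0\le j\le\log_2T$. On $\I_j$ we have $\eta_t\asymp2^{j\theta}\eta_T$ and $\lambda_t\asymp2^{j(1-\theta)}\lambda_T$. Moreover, $1+\tau\eta_t\lesssim2^{j\theta}$, and the steps in $\I_j$ sum to $\lesssim1/\lambda_t$. As $\eta_t\lambda_t\ge2/(t+t_0)$, \eqref{contract} yields
\begin{equation}\label{forget}
\|\Pi_{t+1}^T\|\lesssim(t/T)^2.
\end{equation}

Suppose $\tau\ell\le T^\theta$. By \eqref{onbias}, the quantities in Proposition~\ref{design} for $f=\bar e$ on $\I_j$ satisfy $\sqrt U+F\lesssim2^{j(1-\theta)/2}\lambda_T^\ur$. With $q=q_\delta$, we also have $\sqrt\gamma+\gamma\lesssim2^{j\theta}\sqrt{\tau\ell\eta_T}$. Hence $\|d_{\I_j}(\bar e)\|_{q_\delta}\lesssim2^{3j/2}\sqrt\Gamma$. By \eqref{split} and \eqref{forget},
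\begin{equation}\label{ondesign}
\|d_{[1,T]}(\bar e)\|_{q_\delta}\lesssim\sum_j4^{-j}2^{3j/2}\sqrt\Gamma\lesssim\sqrt\Gamma.
\end{equation}
If $\tau\ell>T^\theta$, the same conclusion follows from \eqref{crude}.

Apply Proposition~\ref{noise} on every $\I_j$ with $\Sigma=1+\sum_{t\le T}\eta_t\asymp1/\lambda_T$. Since $\Phi(x\eta,D)\le x^2\Phi(\eta,D)$ for $x\ge1$, we get $[L^\alpha n_{\I_j}]_\delta\lesssim2^{3j/2}\Phi(\eta_T,D)^{1/2}$. For $\alpha=0$, \eqref{split} and \eqref{forget} give $[n_{[1,T]}]_\delta^2\lesssim\Phi(\eta_T,\lambda_T^{-s})$.

For $\alpha=1/2$, the propagator need not commute with $L$, so we include it in the weights. The weights of $\Pi_{b_j+1}^Tn_{\I_j}$ are $\tilde w_t=g_T\cdots g_{b_j+1}w_t$. They depend only on the inputs. The product $g_T\cdots g_{b_j+1}$ has norm $\lesssim4^{-j}$, as in \eqref{forget}. Hence, for a suitable constant $c$, the vectors $\hat w_t=c4^j\tilde w_t$ satisfy
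\[
\|\hat w_t\|\le\eta,\qquad\sum_{t\in\I_j}\hat w_t\otimes\hat w_t\preceq8\eta I.
\]
These are the only properties of the weights used for $\alpha=1/2$ in Proposition~\ref{noise}. Both of its bounds therefore hold for $4^jL^{1/2}\Pi_{b_j+1}^Tn_{\I_j}$. Summing over $j$ gives $[L^{1/2}n_{[1,T]}]_\delta^2\lesssim\Phi(\eta_T,1)$.

Combine these estimates in \eqref{dec}, using $\|\cdot\|_\rho\le\|\cdot\|$ for the design error.
\end{proof}

\subsection{Key Bounds for the Finite-horizon Setting}

Assume the conditions of Theorem~\ref{thm4}, and put $\eta=S/T$ and $q=q_\delta$. Then $q\tau\eta\lesssim1$. Choose the integer $m$ with $T/4<2^m\le T/2$. For $0\le i\le m$, define
\[
a_i=T+2-2^i,\qquad S_i=\sum_{t=a_i}^T\eta_t,
\]
and for $i\ge1$ let $\J_i=[a_i,a_{i-1}-1]$. On $\J_i$ we have $\lambda_t=0$ and $\eta_t\le\hat\eta_i:=2^{-k(m-i)}\eta$. Also $S_0=0$ and, for $i\ge1$,
\begin{equation}\label{Si}
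S_i\asymp2^{-(k+1)(m-i)}S,\qquad1+S_{i-1}\asymp1+S_i.
\end{equation}

\begin{lemma}\label{smooth}
If $0\le j\le m$ and $v\in\cH$ is $\F_{a_j-1}$-measurable, then
\[
\|L^{1/2}\Pi_{a_j}^Tv\|_{q,a_j}\lesssim(1+S_j)^{-1/2}\|v\|.
\]
\end{lemma}

\begin{proof}
Define seminorms by $N_i(h)^2=\langle h,L(I+S_iL)^{-1}h\rangle$. Then $N_0(h)=\|h\|_\rho$ and $N_i(h)\le(1+S_i)^{-1/2}\|h\|$. For $i\le j$, let $v_i=\Pi_{a_j}^{a_i-1}v$. This vector is $\F_{a_i-1}$-measurable and $\|v_i\|\le\|v\|$.

Fix $1\le i\le j$ and put $f_t=\prod_{a_i\le n<t}(I-\eta_nL)v_i$. Then $v_{i-1}=f_{a_{i-1}}+d_{\J_i}(f)$. For $0\le\mu\le1$,
\begin{gather*}
\prod_{t\in\J_i}(1-\eta_t\mu)^2\le\frac1{1+\mu(S_i-S_{i-1})}\le\frac{1+\mu S_{i-1}}{1+\mu S_i},\\
\sum_{t\in\J_i}\eta_t\mu\prod_{a_i\le n<t}(1-\eta_n\mu)^2\le\min\{1,\mu S_i\}\le\frac{2\mu S_i}{1+\mu S_i}.
\end{gather*}
By the spectral theorem, $N_{i-1}(f_{a_{i-1}})\le N_i(v_i)$ and $\sum_{\J_i}\eta_t\|f_t\|_\rho^2\le2S_iN_i(v_i)^2$.

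Let $\gamma_i=q\tau\hat\eta_i\lesssim2^{-k(m-i)}$ and $X_i=\|N_i(v_i)\|_{q,a_j}$. Apply Proposition~\ref{design} on $\J_i$ and use \eqref{Si}:
\[
X_{i-1}\le(1+c\sqrt{\gamma_i})X_i+c\gamma_i(1+S_i)^{-1/2}\|v\|.
\]
The product $\prod_i(1+c\sqrt{\gamma_i})$ is bounded. By \eqref{Si},
\[
\gamma_i(1+S_i)^{-1/2}\lesssim2^{-(k-1)(j-i)/2}(1+S_j)^{-1/2},
\]
and the factors $2^{-(k-1)(j-i)/2}$ are summable because $k>1$. Since $X_j\le(1+S_j)^{-1/2}\|v\|$, iteration gives the required bound on $X_0$.
\end{proof}

\begin{proposition}\label{keyfinite}
Under the conditions of Theorem~\ref{thm4}, $[L^\alpha e_{T+1}]_\delta^2$ is bounded by a constant multiple of the right side of \eqref{hp3}.
\end{proposition}

\begin{proof}
\emph{Up to time $b=a_m-1$.} We have $b>T/2$, and $4^{-k}\eta\le\eta_t\le\eta$ for $t\le b$. Thus $\lambda_t\lesssim(1+\eta t)^{-1}$, and Lemma~\ref{approx} with $j=\lceil t/2\rceil$ gives
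\[
\|\bar e_t\|\lesssim(1+\eta t)^{-\ur},\qquad\|\bar e_t\|_\rho\lesssim(1+\eta t)^{-\ur-1/2},\qquad t\le b.
\]
With $j=\lfloor T/4\rfloor+1$ we have $\Lambda=0$, and the same lemma gives $\|\bar e_{b+1}\|\lesssim S^{-r}$.

Partition $[1,b]$ into the intervals $\I_j=\{t\le b:2^j\le1+\eta t<2^{j+1}\}$, where $1\le2^j\le2S$. The steps in $\I_j$ sum to at most $2^{j+1}$. Proposition~\ref{design} therefore gives $\|d_{\I_j}(\bar e)\|_q\lesssim\sqrt{\tau\ell\eta}\,2^{-j\ur}$.

Next, $\eta_t\lambda_t=1/t$ for $4^k/\eta\le t\le T/4$. Let $n=\lceil4^k2^{j+1}/\eta\rceil\ge b_j$. If $n\le T/4$, a telescoping product in \eqref{contract} gives
\[
\|\Pi_{b_j+1}^b\|\le n/\lfloor T/4\rfloor\lesssim2^j/S.
\]
If $n>T/4$, then $\|\Pi_{b_j+1}^b\|\le1\lesssim2^j/S$. Summing in \eqref{split} yields $\|d_{[1,b]}(\bar e)\|_q\lesssim\sqrt{\tau\ell\eta}\,S^{-\ur}$. Proposition~\ref{noise} on $[1,b]$, with $\Sigma=S$, and \eqref{dec} now give
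\[
[e_{a_m}]_\delta^2\lesssim\Psi:=S^{-2r}+\tau\ell\eta S^{-2\ur}+\Phi(\eta,S^s).
\]

\emph{From time $a_m$ onward.} There is no regularization here, so
\[
e_{T+1}=\Pi_{a_m}^Te_{a_m}+n_{[a_m,T]}=\Pi_{a_m}^Te_{a_m}+\sum_{i=1}^m\Pi_{a_{i-1}}^Tn_{\J_i}.
\]
The first expression and Proposition~\ref{noise} give $[e_{T+1}]_\delta^2\lesssim\Psi$. This is the claim for $\alpha=0$.

For $\alpha=1/2$, apply Lemmas~\ref{smooth} and~\ref{functional}(2) to each term of the second expression. Then bound $[n_{\J_i}]_\delta$ by Proposition~\ref{noise} with $\Sigma=1+S_i$:
\begin{equation}\label{last}
[L^{1/2}e_{T+1}]_\delta\lesssim\Bigl(\frac\Psi S\Bigr)^{1/2}+\sum_{i=1}^m\Bigl(\frac{\Phi(\hat\eta_i,(1+S_i)^s)}{1+S_i}\Bigr)^{1/2}.
\end{equation}
Put $\kappa=k/(k+1)$, so that $\max\{1/2,1-s\}<\kappa<1$ and $\hat\eta_i\asymp\eta(S_i/S)^\kappa$. For $p<\infty$, the three parts of the last quotient satisfy
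\begin{align*}
\hat\eta_i(1+S_i)^{s-1}&\lesssim\eta S^{s-1}(S_i/S)^{\kappa+s-1},\\
\frac{\ell\hat\eta_i}{1+S_i}&\lesssim\ell\eta S^{-\kappa}\min\{S_i^\kappa,S_i^{\kappa-1}\},\\
\frac{J(\hat\eta_i,(1+S_i)^s)}{1+S_i}&\lesssim\frac{J(\eta,S^s)}S\,(S_i/S)^{(1-\frac2p)(2\kappa-1)+\frac2p(\kappa+s-1)}.
\end{align*}
For $p=\infty$, the third part is at most the second, because $\ell\hat\eta_i\le1$. Both exponents of $S_i/S$ are positive. By \eqref{Si}, the square roots of the last factors in the three lines have bounded sums over $i$. Therefore the square of \eqref{last} is $\lesssim\Psi/S+\ell\eta S^{-\kappa}$. Since $\eta S^{-\kappa}=S^{1/(k+1)}/T$, this is the claim.
\end{proof}

\section{Convergence Analysis in Expectation}\label{expected}

Take $p=2$ and $\delta=1$. Then $\ell=1$, $J(\eta,D)=\eta D$ and $[\,\cdot\,]_1=\|\cdot\|_2$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Proposition~\ref{keyonline} gives the two general bounds. In case (1), $\lambda_T^{2\ur+1}\asymp\eta_T$ and $\tau\lambda_T^{2\ur}\lesssim1$. In case (2), $\lambda_T^{2\bar r}\asymp\eta_T\lambda_T^{-s}$ and $\tau\lambda_T^{2\ur}\lesssim\lambda_T^{-s}$.
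\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Proposition~\ref{keyfinite} gives \eqref{finexp}, since $1/(k+1)<s$. Now let $S=\min\{S^\circ,T/(2\tau)\}$. The term $S^{-2r-2\alpha}$ is bounded by a multiple of the first two terms of $\mathcal R_\alpha$. The term $S^{1+s-2\alpha}/T$ is at most $(S^\circ)^{1+s-2\alpha}/T\le\mathcal R_\alpha$.

It remains to bound $\tau S^{1-2\ur-2\alpha}/T$. For $r\le1/2$, it is at most $S^{-2r-2\alpha}$, because $\tau S\le T$. For $r>1/2$ and $\alpha=0$, it equals $\tau/T$. For $r>1/2$ and $\alpha=1/2$, it equals $\tau/(TS)\le\tau^{s/(1+s)}/T+2(\tau/T)^2$.
\end{proof}

\section{Convergence Analysis in High Probability}\label{prob}

\begin{proof}[Proof of Theorems~\ref{thm3} and~\ref{thm4}]
Apply Lemma~\ref{functional}(1) to Propositions~\ref{keyonline} and~\ref{keyfinite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{as}]
We may assume $p<\infty$. In case (1), put $\alpha=1/2$ and $D=1$. In case (2), put $\alpha=0$ and $D=\lambda_T^{-s}$. In both cases
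\begin{equation}\label{critical}
\eta_T^2T^{2/p_*}\asymp\eta_TD,
\end{equation}
and the asserted rate has the order of $\varrho_T:=\eta_T(D+\log T)$.

Choose $\nu\in(1/p,1/p_*)$. Let $\epsilon_t'$ be $\epsilon_t\mathbf 1_{\{\|\epsilon_t\|\le t^\nu\}}$ centered conditionally on $x_t$, and let $\epsilon_t''=\epsilon_t-\epsilon_t'$. Split $n_{[1,T]}=n_T'+n_T''$ accordingly.

Take $\tau=\tau_T$, $\delta=1/T$ and $q=q_\delta$. For large $T$, we have $\tau\ell\le T^\theta$ and $\Gamma=O(\varrho_T)$. Apply \eqref{bounded} with $M=T^\nu$, and sum over the blocks exactly as in Proposition~\ref{keyonline}. By \eqref{critical},
\[
\|L^\alpha n_T'\|_q^2\lesssim\eta_T(D+q)+(q\eta_TT^\nu)^2=O(\varrho_T).
\]
Together with \eqref{onbias} and \eqref{ondesign}, this gives $\|L^\alpha(e_{T+1}-n_T'')\|_q^2=O(\varrho_T)$. Since $e^{-q}\le T^{-2}$, Markov's inequality and the Borel--Cantelli lemma show that $\|L^\alpha(e_{T+1}-n_T'')\|^2=O(\varrho_T)$ almost surely.

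Next, $\E\|\epsilon_t''\|\le2\sigma^pt^{\nu(1-p)}$ and $\nu p>1$. Hence $W=\sum_{t\ge1}t^{-\nu}\|\epsilon_t''\|$ is finite almost surely. By \eqref{forget},
\[
\|n_T''\|\lesssim\sum_{t\le T}\eta_t(t/T)^2\|\epsilon_t''\|\lesssim\eta_TT^\nu W=o(\varrho_T^{1/2}).
\]
This proves (1) and (2).

For the last assertion, the second Borel--Cantelli lemma gives $\limsup_tt^{-1/p_*}\|\epsilon_t\|=\infty$ almost surely. Since $\K(x,x)\equiv1$, \eqref{rec} implies
\[
\eta_t\|\epsilon_t\|\le\|e_{t+1}\|+\|e_t\|+O(1/t).
\]
By \eqref{critical}, this rules out $\|e_t\|^2=O(\eta_t\lambda_t^{-s})$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{lower}}

It suffices to treat $\Y=\mathbb R$, since we can place the outputs on a line in $\Y$ and project the estimator onto it. We use Assouad's lemma in the following form \cite[Theorem 2.12 and Lemma 2.3]{Tsy}. Suppose laws indexed by $\omega\in\{\pm1\}^N$ have Hellinger affinity at least $A$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has expected Hamming error at least $NA^2/4$ for some $\omega$.

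\medskip\noindent\emph{A family of models.}
Let $\X=\{o\}\cup(\mathbb N\times\{\pm1\})$, and let $\psi_0,\psi_1,\dots$ be an orthonormal basis of $\ell^2$. Define the kernel through the features
\[
\phi(o)=\psi_0/\sqrt2,\qquad\phi(i,\xi)=(\psi_0+\xi\psi_i)/\sqrt2.
\]
Their span is dense, so $\cH_\K=\ell^2$. Fix $N\ge1$, $0<\mu\le\min\{1/2,1/N\}$, $0\le a\le1/4$, $b>0$ and $\iota\in\{0,1\}$. Put $c_0=2^{-r-1}R$.

For $\omega\in\{\pm1\}^N$, let $\rho_\X$ give mass $\mu(1+a\omega_i\xi)/2$ to $(i,\xi)$ for $i\le N$, and the remaining mass to $o$. The target is
\[
h_\omega=\sqrt2c_0\Bigl(\iota\psi_0+b\sum_{i\le N}\omega_i\psi_i\Bigr),\qquad\text{so that}\quad h_\omega(i,\xi)=c_0(\iota+b\omega_i\xi).
\]
The covariance operator vanishes on $\psi_i$ for $i>N$ and satisfies
\begin{equation}\label{cov}
2C\psi_0=\psi_0+a\mu\sum_{i\le N}\omega_i\psi_i,\qquad2C\psi_i=\mu(a\omega_i\psi_0+\psi_i)\quad(1\le i\le N).
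\end{equation}
Draw independent inputs from $\rho_\X$ and repeat each one $\tau$ times in succession. Then $\varphi(\tau)=0$. The noise is i.i.d.\ and independent of the inputs, with density $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$.

The square root of this density has a square-integrable derivative on $\mathbb R$. Two translates at distance $u$ therefore have affinity at least $1-cu^2$. Changing $\omega_i$ affects a block of repeated inputs only when the input is $(i,\pm1)$, an event of probability $\mu$. The affinity for one block is thus at least $1-\mu\min\{1,a^2+c\tau b^2\}$. There are at most $2T/\tau$ independent blocks, and $\mu\le1/2$. So the total affinity is bounded below provided
\begin{equation}\label{test}
\frac{T\mu}\tau\min\{1,a^2+\tau b^2\}\lesssim1.
\end{equation}

The estimation loss is at least $\sum_{i\le N}\langle\hat h-h_\omega,\psi_i\rangle^2$. The prediction loss is at least $\frac\mu4\sum_{i\le N}(\hat h(i,1)-h_\omega(i,1))^2$. In either case, estimate $\omega_i$ by choosing the nearer of the two possible values. Under \eqref{test}, Assouad's lemma gives
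\begin{equation}\label{assouad}
\max_\omega\E_\omega\|L^\alpha(\hat h-h_\omega)\|^2\gtrsim Nb^2\mu^{2\alpha}.
\end{equation}

\medskip\noindent\emph{General $r$ and $s$.}
Take $a=\iota=0$ and
\[
S=2\min\{T/\tau,T^{1/(1+2r+s)}\},\qquad\mu=1/S,\qquad N=\lfloor S^s\rfloor,\qquad b^2=S^{-2r}/N.
\]
By \eqref{cov}, $\Tr(C^s)\le1+N\mu^s\le2$. Also $h_\omega=C^rg$ with $\|g\|=(2S)^r\|h_\omega\|\le R$. The left side of \eqref{test} is at most $\min\{T/(\tau S),2TS^{-1-2r-s}\}\le1$. Thus \eqref{assouad} gives the lower bound $S^{-2r-2\alpha}$. This proves the first assertion, and also the second when $r\le1/2$.

\medskip\noindent\emph{The case $s=1$ and $r>1/2$.}
Here we perturb the input distribution as well as the target. Take $\iota=1$ and
\[
N=\bigl\lfloor2\min\{\sqrt\tau,T/\tau\}\bigr\rfloor,\qquad\mu=\frac1N,\qquad b^2=\frac\tau{32TN},\qquad a=\frac{b(1-\mu)}{\mu-b^2}.
\]
Then $N\ge2$ and $b\le\mu/4$, so $0\le a\le Nb\le1/4$. By \eqref{cov} and the choice of $a$, the target $h_\omega$ is an eigenvector of $C$ with eigenvalue $(1+ab)/2\ge1/2$. Since $\|h_\omega\|\le2c_0$, Assumption~\ref{a2} holds. Assumption~\ref{a3} holds because $\Tr C\le1$.

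If $T/\tau\le\sqrt\tau$, then $T\mu/\tau\le1$. Otherwise $\sqrt\tau\le N\le2\sqrt\tau$, so $a^2+\tau b^2\le5\tau b^2$, and the left side of \eqref{test} is at most $5\tau/(32N^2)\le1$. Thus \eqref{test} holds in both cases.

Now \eqref{assouad} gives $\tau/T$ for $\alpha=0$, and $\tau/(TN)\gtrsim\sqrt\tau/T+(\tau/T)^2$ for $\alpha=1/2$. Together with the first assertion, this is the bound $\mathcal R_\alpha(T,\tau)$. \qed

\end{document}
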